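# How far from the Pareto set can diffusion LMS settle in multitask networks?

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the nodes of a network have different optimum vectors, the steady state of diffusion LMS is usually described as a Pareto compromise. This paper asks whether the size of the Pareto set controls where the mean estimates converge. Under the independence assumption, with positive definite input covariances and a normalized step size m ≤ 1, the answer depends on the filter length L. For L = 2, if a disk contains the Pareto set, the concentric disk 54 times larger contains the limit of every node, whatever the network and the covariances. For L ≥ 3, no such constant exists. Every irreducible reversible network, unless it meets a rank-one condition that forces a diameter of at most two, can be driven arbitrarily far from a Pareto set that is a fixed line segment. Over all networks, for L ≥ 3 and fixed m, the worst ratio is asymptotic to √(κ/(4−2m)) as the input condition number κ grows.**

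## I. INTRODUCTION

Diffusion strategies let the nodes of a network learn from streaming data through local exchanges [1]. They were designed for a parameter vector common to all nodes. Chen and Richard [2] studied diffusion LMS when each node has its own optimum, or task, and derived its bias and mean-square deviation (MSD). This analysis was extended in [3]. Its usual reading rests on [4]: for given costs and small step sizes, all nodes converge close to a Pareto optimum. Expansions of the remaining bias appear in [5], [6], and sharp bounds for federated updates in [7], with constants that depend on the curvature of the costs. Hendrickx and Rabbat [8] showed that the minimizer of a sum of costs with condition number κ can lie a factor of order √κ outside a ball that contains the individual minimizers. They also bounded gradient iterates by a radius of that order.

The distant point in [8] is itself a Pareto optimum, and thus a legitimate compromise. This leaves a basic question. If *all* the compromises lie close together, must the network settle near them, or can diffusion create a large bias of its own? The closest results that we know concern successive projections. Their orbits are bounded for finitely many affine subspaces [9], [10], and for families of lines in the plane whose intersection points form a bounded set [11]. We answer the question for diffusion LMS. With two coefficients, the Pareto set controls the bias up to an absolute constant, which can be seen as a quantitative extension of [11] from lines to positive definite costs. With three or more, it does not. We then determine which irreducible reversible networks are affected, and the asymptotically exact worst case over all networks.

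## II. DIFFUSION LMS AND PARETO SET

Each of $N$ nodes observes

$$d_k(n)=x_k^\top(n)\,w_k^*+z_k(n),\qquad w_k^*\in\mathbb R^L, \tag{1}$$

and has the cost $J_k(w)=E\{|d_k(n)-x_k^\top(n)w|^2\}$.

**Independence assumption.** The regressors and noises are zero-mean, stationary, and mutually independent over time and space. Each covariance matrix $R_{x,k}$ is positive definite. Its largest eigenvalue is denoted by $\lambda_k$.

As in [2], we consider the adapt-then-combine algorithm

$$\begin{aligned}\psi_k(n)&=w_k(n)+\mu_k\sum_\ell c_{\ell k}\,x_\ell(n)\big(d_\ell(n)-x_\ell^\top(n)w_k(n)\big),\\ w_k(n+1)&=\sum_\ell a_{\ell k}\,\psi_\ell(n).\end{aligned}\tag{2}$$

The matrices $A$ and $C$ are nonnegative and supported on the network links, with $A^\top\mathbf 1=\mathbf 1$ and $C\mathbf 1=\mathbf 1$. No column of $C$ is zero. Let $B$ have entries $b_{\ell k}=\mu_kc_{\ell k}$, with $\mu_k>0$, and let $M_k=\sum_\ell b_{\ell k}R_{x,\ell}$. We assume that

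$$\sum_\ell b_{\ell k}\lambda_\ell\le m\le 1\quad\text{for all }k, \tag{3}$$

and call $m$ the normalized step size. For $C=I$, this is the lower half of the mean stability range in [2].

Since the costs are strictly convex, their Pareto optima are the minimizers of their weighted sums [12]:

$$\mathcal P=\Big\{\big(\textstyle\sum_\ell\pi_\ell R_{x,\ell}\big)^{-1}\sum_\ell\pi_\ell R_{x,\ell}w_\ell^*\ :\ \pi\ge0,\ \mathbf 1^\top\pi=1\Big\}. \tag{4}$$

This set contains the tasks and does not depend on the network. Throughout, $w_c$ and $r>0$ are the center and radius of a ball containing $\mathcal P$. In the derivations of upper bounds, we translate and rescale so that $w_c=0$ and $r=1$.

When $A$ is irreducible, let $p>0$ satisfy $Ap=p$ and $\mathbf 1^\top p=1$, and let $q=Bp$. The Pareto optimum approached for small step sizes [4] is the minimizer $w^o$ of $\sum_\ell q_\ell J_\ell$.

## III. ANALYSIS OF ATC DIFFUSION LMS RELATIVE TO THE PARETO SET

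Taking expectations in (2) gives

$$E\{w_k(n+1)\}=\sum_j a_{jk}\,T_j\big(E\{w_j(n)\}\big), \tag{5}$$

where $T_j(w)=w-\sum_\ell b_{\ell j}R_{x,\ell}(w-w_\ell^*)$. Each $T_j$ is a contraction because $0\prec M_j\preceq I$. Hence (5) converges to a unique fixed point $(\bar w_1,\dots,\bar w_N)$.

By (3), each $T_j$ is a convex combination of the identity and the maps

$$S_\ell(w)=w-\frac{m}{\lambda_\ell}R_{x,\ell}(w-w_\ell^*). \tag{6}$$

A nonempty closed convex set that is invariant under all the $S_\ell$ therefore retains any mean trajectory started in it, and contains every $\bar w_k$.

### A. Mean weight behavior with two coefficients

Let $L=2$. We may take $m=1$ in (3) and (6). If $R_{x,i}$ is a multiple of the identity, then $S_i$ is constant and equal to $w_i^*$. Otherwise,

$$R_{x,i}\propto u_i^\perp u_i^{\perp\top}+f_iI,\qquad S_i(w)=w_i^*+\frac{u_iu_i^\top(w-w_i^*)}{1+f_i}, \tag{7}$$

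where $f_i>0$, $u_i=(\cos\alpha_i,\sin\alpha_i)^\top$, and $u_i^\perp$ is $u_i$ rotated by $\pi/2$. Thus $S_i$ maps the plane onto the line with direction $u_i$ and offset $y_i=u_i^{\perp\top}w_i^*\in[-1,1]$.

We list each of these anisotropic nodes twice, once with each orientation $\pm u_i$. Reversing the orientation changes the sign of $y_i$. Define

$$\rho_{ij}=\|u_i-u_j\|,\qquad e_{ij}=\rho_{ij}^2+4f_i+4f_j .$$

The Pareto set constrains each pair of offsets. Suppose $\rho_{ij}>0$, and let $v=(u_i^\perp-u_j^\perp)/\rho_{ij}$. This unit vector satisfies $v^\top u_i^\perp=-v^\top u_j^\perp=\rho_{ij}/2$. It is therefore an eigenvector of $u_i^\perp u_i^{\perp\top}+u_j^\perp u_j^{\perp\top}$, with eigenvalue $\rho_{ij}^2/2$. The point $w\in\mathcal P$ that minimizes the sum of the two costs, normalized as in (7), then satisfies

$$\Big(\frac{\rho_{ij}^2}{2}+f_i+f_j\Big)v^\top w=\frac{\rho_{ij}}2(y_i-y_j)+f_iv^\top w_i^*+f_jv^\top w_j^* .$$

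Since $w$, $w_i^*$ and $w_j^*$ lie in the unit disk, we obtain, for all $i$ and $j$,

$$\rho_{ij}\,|y_i-y_j|\le e_{ij}. \tag{8}$$

We now turn these pairwise constraints into a potential. For $u=(\cos\alpha,\sin\alpha)^\top$, let $Q_i=\|u-u_i\|^2+4f_i$. Set $y(\alpha)=y_k$, where $k$ minimizes $Q_k$. We break ties by smallest index on $[0,\pi)$ and extend by $y(\alpha+\pi)=-y(\alpha)$, which is consistent because both orientations are listed. The function

$$\phi(\alpha)=-\frac12\int_\alpha^{\alpha+\pi}y(t)\,dt$$

is $2\pi$-periodic, is a primitive of $y$, and satisfies $|\phi|\le\pi/2$.

Suppose $\alpha_j=\alpha_i+\Delta$ with $0<|\Delta|\le\pi/2$. Let $u$ lie on the short arc between $u_i$ and $u_j$, and let $k$ be the corresponding minimizer. The triangle $u_i,u,u_j$ is obtuse at $u$, so $Q_i+Q_j\le e_{ij}$. Moreover, $e_{ik}\le2Q_i+2Q_k\le4Q_i$, and likewise $e_{jk}\le4Q_j$. Using $\rho_{ij}\le\rho_{ik}+\rho_{jk}$ and (8),

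$$\rho_{ij}\min\{|y_i-y_k|,|y_j-y_k|\}\le e_{ik}+e_{jk}\le4e_{ij}.$$

One more application of (8) gives $\rho_{ij}|y_i-y(\alpha)|\le5e_{ij}$ on the whole arc. We integrate this inequality, using $|\Delta|\le1.111\rho_{ij}$ and $|\Delta-\sin\Delta|\le|\Delta|^3/6\le\rho_{ij}^2/3$. The result, which is trivial for $\Delta=0$, is

$$y_i\sin\Delta\le\phi(\alpha_j)-\phi(\alpha_i)+6e_{ij}. \tag{9}$$

***Theorem 1:* (Confinement in the plane)** Let $L=2$, and assume the independence assumption and (3). For every network and all input covariances,

$$\|\bar w_k-w_c\|\le54\,r\quad\text{for all }k.$$

*Proof:* Consider all points obtained from the unit disk by finite compositions of the $S_i$. Their closed convex hull is invariant, because the $S_i$ are affine. It suffices to bound these points. A constant map returns to the unit disk, so we only need to consider compositions of the maps (7).

Orient the successive lines so that consecutive angles differ by at most $\pi/2$. Write the current point as $s\,u_i+y_iu_i^\perp$ and the next one as $s'u_j+y_ju_j^\perp$. By (7),

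$$(1+f_j)s'\le s\cos\Delta+y_i\sin\Delta+f_j. \tag{10}$$

Let $V=s+24f_i-\phi(\alpha_i)$, and let $V'$ be its next value. Since $\cos\Delta=1-\rho_{ij}^2/2$, inequalities (9) and (10) give

$$V'-V\le(6-s/2)\rho_{ij}^2+(49-s')f_j .$$

Thus $V$ does not increase while $s$ stays at or above 49.

The first point on a line has $|s|\le1$. At any step with $s<49\le s'$, (10) gives $s'+f_j(s'-1)\le50$, and hence $V'\le50+\pi/2$. Consequently $s\le50+\pi$ at all times. Reversing all orientations gives the same bound for $-s$. Finally, $(50+\pi)^2+1<54^2$. ∎

The invariant set depends only on the costs. The bound therefore also holds along mean trajectories started in the disk, even with deterministic time-varying weights and step sizes that satisfy (3). In the plane, the small-step approximation of [4] is uniform in the covariances as well.

***Theorem 2:* (Small step sizes in the plane)** Under the assumptions of Theorem 1, let $A$ be irreducible. There is a constant $K_A$, depending only on $A$, such that $\|\bar w_k-w^o\|\le K_A\,m\,r$ for all $k$.

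*Proof:* Below, $K$ denotes constants that depend only on $A$. Rotate the coordinates so that $\sum_kp_kM_k=\eta H$, with $H=\mathrm{diag}\{h,1\}$, $0<h\le1$ and $\eta\le m$. Define

$$\hat M_k=\frac{p_k}{\eta}M_k,\qquad g_k=\frac{p_k}\eta\sum_\ell b_{\ell k}R_{x,\ell}(w^o-w_\ell^*),$$

so that $\sum_k\hat M_k=H$ and $\sum_kg_k=0$. For $t\in[0,1]^N$, write

$$\sum_kt_k\hat M_k=\begin{pmatrix}\alpha&\beta\\\beta&\gamma\end{pmatrix},\qquad\sum_kt_kg_k=\begin{pmatrix}G_1\\G_2\end{pmatrix}.$$

All entries are linear forms in $t$, with $0\le\alpha\le h$, $0\le\gamma\le1$ and $\beta^2\le h$.

The minimizer of $\sum_k(1+t_k)p_k\sum_\ell b_{\ell k}J_\ell$ belongs to $\mathcal P$. It thus equals $w^o+x$, where $\|x\|\le2$ and

$$(h+\alpha)x_1+\beta x_2=-G_1,\qquad\beta x_1+(1+\gamma)x_2=-G_2 .$$

The second equation gives $|G_2|\le6$. Eliminating $x_2$ gives $|(1+\gamma)G_1-\beta G_2|\le8h$ on the cube. This polynomial has degree at most two, and its linear part is $G_1$. By equivalence of norms on such polynomials, $|G_1|\le Kh$, and hence $|\beta G_2|\le Kh$. A product of nonzero linear forms is nonzero, so compactness yields $\sup|\beta|\cdot\sup|G_2|\le Kh$.

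Let $\omega=h/\max\{h,\sup|\beta|\}$ and $\|x\|_\omega=\max\{|x_1|,|x_2|/\omega\}$. We have shown that $\|g_k\|_\omega\le K$. Since $\omega|\beta|\le h$ and $|\beta|/\omega\le1$, both $\hat M_k$ and $H^{-1}\hat M_k$ have induced norm at most 2.

Set $\epsilon_k=\bar w_k-w^o$, $\bar\epsilon=\sum_kp_k\epsilon_k$ and $\mathcal E=\max_k\|\epsilon_k\|_\omega$. The fixed-point equation is

$$\epsilon_k-\sum_ja_{jk}\epsilon_j=-\sum_ja_{jk}\frac{\eta}{p_j}(\hat M_j\epsilon_j+g_j).$$

The kernel of $I-A^\top$ is spanned by $\mathbf 1$, so $\|\epsilon_k-\bar\epsilon\|_\omega\le Km(\mathcal E+1)$. Summing the equation with weights $p_k$ gives $\bar\epsilon=-\sum_kH^{-1}\hat M_k(\epsilon_k-\bar\epsilon)$. Hence $\mathcal E\le Km(\mathcal E+1)$.

If $Km\le1/2$, the claim follows from $\|x\|\le\sqrt2\|x\|_\omega$. Otherwise it follows from Theorem 1. ∎

### B. Mean weight behavior with three coefficients or more

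We first fix the network. Let $A$ be irreducible and reversible, that is, $a_{\ell k}p_k=a_{k\ell}p_\ell$. On connected undirected graphs, this covers the Metropolis rule and the averaging rule used in [2]. Write $W=A^\top$, $P=\mathrm{diag}\{p\}$ and $D=\mathrm{diag}\{B^\top\mathbf 1\}$. For $0<\nu<m/\max_kD_{kk}$, define

$$Y(\nu)=(I-W+\nu WD)^{-1}W=\sum_{j\ge0}[W(I-\nu D)]^jW .$$

The series shows that $Y$ is entrywise nonnegative and that $PY$ is symmetric. Direct calculation gives $\nu YD\mathbf 1=\mathbf 1$ and $dY/d\nu=-YDY$.

Suppose that $BA$ has rank at least two. We can then choose $\tau\in\mathbb R^N$ with $\|\tau\|_\infty=1$, $q^\top\tau=0$ and $WB^\top\tau\ne0$. Let

$$X(\nu)=\nu Y(\nu)B^\top\tau,\qquad F(\nu)=\tau^\top BP\,X(\nu).$$

We have $\|X\|_\infty\le1$, $(I-W)X=O(\nu)$ and $p^\top DX=q^\top\tau=0$. Hence $X$ and $F$ tend to zero as $\nu\to0$. On the other hand,

$$\frac{d}{d\nu}\frac{F(\nu)}{\nu}=-(YB^\top\tau)^\top PD\,(YB^\top\tau)<0 .$$

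So $F$ is not constant, and we can fix $\nu_1,\nu_2$ with $F(\nu_1)\ne F(\nu_2)$.

***Theorem 3:* (Escape on a given network)** Let $L\ge3$ and make the independence assumption. Fix an irreducible reversible $A$, a matrix $C$, positive step sizes, and $m\in(0,1]$.

1. If $BA$ has rank one, then $\bar w_k=w^o$ for all $k$ and all data satisfying (3). This requires every node to be within two hops of every other.
2. Otherwise, there exist tasks and a constant $c>0$ with the following property. For every large $\kappa$, there are covariances satisfying (3), with condition numbers at most $\kappa$, for which $\mathcal P$ is the convex hull of the tasks, a fixed line segment, and every $\bar w_k$ is at distance at least $c\sqrt\kappa$ from $\mathcal P$.

*Proof:* Suppose $BA$ has rank one. Since $BAp=q$, its columns are multiples of $q$, so $(w^o,\dots,w^o)$ is the fixed point of (5). These multiples are positive, and $q>0$. All entries of $BA$ are thus positive, which gives the two-hop condition.

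In the other case, it suffices to treat $L=3$: further coordinates can be given zero tasks and covariance $\nu_1I$. Fix $\gamma>1/\nu_1+1/\nu_2$ and set

$$w_\ell^*=\tau_\ell\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad R_{x,\ell}=\begin{pmatrix}\nu_1&0&\delta\tau_\ell\\0&\nu_2&-\delta\tau_\ell\\\delta\tau_\ell&-\delta\tau_\ell&\gamma\delta^2\end{pmatrix}. \tag{11}$$

For small $\delta>0$, these matrices are positive definite, satisfy (3), and have condition numbers $O(\delta^{-2})$. They all map $(1,1,0)^\top$ to the same vector. By (4), $\mathcal P$ is therefore the convex hull of the tasks.

Write $\bar w_k=(x_k,y_k,\xi_k/\delta)^\top$ and $Z=\mathrm{diag}\{B^\top\tau\}$. The fixed-point equations are

$$x=X(\nu_1)-Y(\nu_1)Z\xi,\qquad y=X(\nu_2)+Y(\nu_2)Z\xi,$$

$$(I-W)\xi=-\delta^2W\big(Z(x-y)+\gamma D\xi\big). \tag{12}$$

Multiplying (12) by $p^\top$ gives

$$F(\nu_1)-F(\nu_2)=p^\top\big[Z(Y(\nu_1)+Y(\nu_2))Z-\gamma D\big]\xi .$$

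The left side is nonzero, and the bracket does not depend on $\delta$. Hence $\|\xi\|$ is bounded away from zero. By (12), the entries of $\xi$ then differ from one another by $O(\delta^2\|\xi\|)$. Every $|\xi_k|$ is thus bounded away from zero as $\delta\to0$. All points of $\mathcal P$ have third coordinate zero, so taking $\delta$ proportional to $\kappa^{-1/2}$ completes the proof. ∎

We now let the network vary. Let $\Gamma_L(\kappa,m)$ be the supremum of $\max_k\|\bar w_k-w_c\|/r$ over all networks and data that satisfy (3) and have condition numbers at most $\kappa$. Theorem 1 states that $\Gamma_2\le54$.

An upper bound for any $L$ follows from a routine refinement of the invariant-ball argument in [8]. Let $\kappa>1$ and $M=mR_{x,\ell}/\lambda_\ell$, whose spectrum lies in $[a,m]$ with $a=m/\kappa$. For a unit vector $u$ and $t=\|Mu\|$, the inequality $(M-aI)(mI-M)\succeq0$ gives

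$$1-\|(I-M)u\|\ge u^\top Mu-\frac{t^2}2\ge\frac{t^2+am}{a+m}-\frac{t^2}2\ge\frac t\varrho .$$

The last step is the arithmetic-geometric mean inequality, with

$$\varrho=\frac{\kappa+1}{\sqrt{4\kappa-2m(\kappa+1)}}. \tag{13}$$

If $\|w\|\le\varrho$, then $u^\top S_\ell(w)\le\varrho\|(I-M)u\|+t\le\varrho$. The ball of radius $\varrho$ is thus invariant, and $\Gamma_L\le\varrho$.

This argument uses only the location of the tasks. The next result shows that knowing the whole Pareto set brings no asymptotic improvement once $L\ge3$.

***Theorem 4:* (Worst-case escape)** Under the independence assumption, for fixed $L\ge3$ and $m\in(0,1]$,

$$\Gamma_L(\kappa,m)=(1+o(1))\sqrt{\frac{\kappa}{4-2m}}\qquad\text{as }\kappa\to\infty .$$

*Proof:* By (13), only the lower bound remains. We again take $L=3$, padding with an identity block otherwise. Use a directed ring with $a_{j,j+1}=1$, indices modulo $N$, $C=I$ and $\mu_j=m$. Let $\vartheta=2\pi/N$, $\theta_j=(\cos j\vartheta,\sin j\vartheta)^\top$, $\eta=1-1/\kappa$ and $0<\delta<\pi/4$. Set

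$$w_j^*=\begin{pmatrix}\theta_j\\0\end{pmatrix},\qquad u_j=\begin{pmatrix}\sin\delta\;\theta_j^\perp\\\cos\delta\end{pmatrix},\qquad R_{x,j}=I-\eta\,u_ju_j^\top .$$

Each covariance has condition number $\kappa$, and $R_{x,j}w_j^*=w_j^*$.

We first bound $\mathcal P$. Given weights $\pi$, let $\bar\theta$ be the mean of the $\theta_j$. Let $\Sigma$ be the covariance of the $\theta_j^\perp$, whose trace is $v=1-\|\bar\theta\|^2$. The corresponding Pareto optimum $(h,t)\in\mathbb R^2\times\mathbb R$ satisfies

$$h=\bar\theta+t\tan\delta\;\bar\theta^\perp+\eta\sin^2\!\delta\;\Sigma h,$$

$$t\,(1-\eta\cos^2\delta)=\eta\sin\delta\cos\delta\;\bar\theta^{\perp\top}h .$$

Substituting the first equation into the second gives

$$t\,(1-\eta+\eta v\sin^2\delta)=\eta^2\sin^3\!\delta\cos\delta\;\bar\theta^{\perp\top}\Sigma h .$$

Since $\|\Sigma\|\le v$, we get $|t|\le\|h\|\sin\delta\cos\delta$. The first equation then gives $\|h\|\le1/\cos2\delta$. We may thus take $w_c=0$ and

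$$r=\sqrt{1+\sin^2\!\delta\cos^2\!\delta}\,\big/\cos2\delta. \tag{14}$$

We next compute the fixed point. By uniqueness, $\bar w_j$ is $\bar w_0$ rotated by $j\vartheta$ about the third axis. Write $\bar w_0=(\mathrm{Re}\,\zeta,\mathrm{Im}\,\zeta,\xi)^\top$ and $s=u_0^\top\bar w_0$. The equation $\bar w_1=T_0(\bar w_0)$ becomes

$$\xi=\eta s\cos\delta,\qquad\zeta=\Lambda\,(1+i\eta s\sin\delta),\qquad\Lambda=\frac{m}{e^{i\vartheta}-1+m}.$$

Substitution into the definition of $s$ yields

$$s=\frac{\sin\delta\;\mathrm{Im}\,\Lambda}{1/\kappa+\eta\sin^2\!\delta\,(1-\mathrm{Re}\,\Lambda)}. \tag{15}$$

As $\vartheta\to0$, we have $\mathrm{Im}\,\Lambda\sim-\vartheta/m$ and $1-\mathrm{Re}\,\Lambda\sim(1-m/2)\vartheta^2/m^2$. Choose $N=\lceil\kappa^{1/4}\rceil$ and $\sin\delta=m/\big(\vartheta\sqrt{\kappa(1-m/2)}\big)$. Then $\delta\to0$, so $r\to1$, while $\|\bar w_j\|\ge|s|\sim\sqrt{\kappa/(4-2m)}$ at every node. ∎

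The two cases can be interpreted as follows. In the plane, the weakly excited direction of a node is described by one angle, and the pairwise constraints (8) produce a potential. In space it is described by two angles, and the estimates can drift a little further at each turn of a cycle. This parallels the gap between monotone and cyclically monotone maps, which opens in dimension two [13].

### C. Second-order behavior

The MSD of a node is at least its squared bias, so the lower bounds of Theorems 3 and 4 carry over to it. The planar upper bound also carries over, without discarding higher-order terms in the step size.

***Theorem 5:* (Steady-state MSD in the plane)** Let $L=2$, and assume the independence assumption with Gaussian regressors. Let (3) hold with $m\le1/5$, let $\mu_k\le\mu$, and let the noise variances be at most $\sigma^2$. For any deterministic initial condition and every $k$,

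$$\limsup_{n\to\infty}E\{\|w_k(n)-w_k^*\|^2\}\le2\,(55\,r)^2+2\mu\sigma^2 .$$

*Proof:* Start all nodes at $w_c$. By the proof of Theorem 1, the means stay within $b=55r$ of every task. Suppose that every $w_k(n)$ has covariance at most $sI$.

For Gaussian $x$ with covariance $R$, the vector $(xx^\top-R)v$ has covariance $Rvv^\top R+(v^\top Rv)R\preceq2(v^\top Rv)R$. We apply this conditionally on the past, with $v=w_k(n)-w_\ell^*$. Using $b_{\ell k}\le\mu$, $b_{\ell k}\lambda_\ell\le m$ and $(I-M_k)^2\preceq I-(2-m)M_k$, we obtain

$$\mathrm{Cov}\{\psi_k(n)\}\preceq s\big(I-(2-m)M_k\big)+\big(\mu\sigma^2+2m(b^2+2s)\big)M_k .$$

For $s=\mu\sigma^2+2mb^2$ and $m\le1/5$, this is at most $sI$. Convex combinations preserve the bound, so it holds for all $n$ by induction. The MSD is then at most $b^2+2s\le2b^2+2\mu\sigma^2$.

Finally, consider the difference between two runs driven by the same data. The same calculation, applied to second moments with $\sigma=b=0$, shows that it tends to zero in mean square. ∎

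## IV. NUMERICAL ILLUSTRATIONS

The values below are evaluated from closed-form expressions.

Consider first two nodes with self-weights $3/4$, $C=I$ and a common step size $\mu$. Use (11) with $\tau=(1,-1)^\top$, $\nu_1=1$ and $\nu_2=\gamma=2$. The Pareto set is the segment joining the tasks $\pm(1,1,0)^\top$. Solving the fixed-point equations shows that, at both nodes, the third coefficient converges in the mean to

$$\frac{\mu}{\delta\,(2+4\mu+\mu^2)} .$$

For $\mu=0.01$, this is about 4.9 when $\delta=10^{-3}$, and about 49 when $\delta=10^{-4}$. Yet both tasks, and every compromise between them, set this coefficient to zero. Non-cooperative LMS is unbiased for every $\delta$. Both algorithms converge slowly along this weakly excited coordinate.

The effect also appears with moderate conditioning. Take the ring of Theorem 4 with $\kappa=100$, $m=0.1$, $N=120$ and $\sin\delta=1/4$. By (14), the Pareto set lies within 1.18 of the origin. By (15), every node settles more than 4.5 away from the origin. According to (13), no network with these tasks and the same $\kappa$ and $m$ can exceed 5.19.

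## V. CONCLUSION AND PERSPECTIVES

For normalized step sizes at most one, the radius of the Pareto set bounds the bias of multitask diffusion LMS, uniformly in the covariances, exactly when there are at most two coefficients. The scalar case is immediate from (6). With three coefficients or more, the network can settle far from every compromise, and the worst case grows as $\sqrt{\kappa/(4-2m)}$. Two-coefficient experiments, such as those in [2], cannot reveal this unbounded growth. The constant 54 has not been optimized. Its best value, and the extension of Theorem 1 to $1<m<2$, remain open.
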